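# A Lindeberg Criterion for Weak Convergence in Nonparametric Regression for Life History Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li and Doss proved weak convergence of local linear estimators of a conditional cumulative hazard function under six conditions on the weights. They verified these for i.i.d. subjects with fixed covariates, a positive covariate density, an at-risk probability bounded away from zero, and an undersmoothing bandwidth. We study a fit whose weights solve a bias–variance problem at each instant and whose tuning parameter is computed from the data. The subjects are independent and the hazard is bounded, but the design, that is, the law of the covariate paths and at-risk indicators, is arbitrary.

The error consists of a stochastic term and a drift. The drift has a computable bound when the hazard satisfies a Taylor condition in the covariate. Under one Lindeberg condition the stochastic term is, uniformly in time, equivalent to an explicit sum of independent martingales and asymptotically Gaussian. If the hazard is bounded away from zero, the condition is necessary for these two conclusions together. A finite sample risk bound holds without it, and for single-event data this bound is minimax up to constants for every design.

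For i.i.d. subjects with a locally regular at-risk density $f$ in dimension $p$, and smoothness $\beta$, we obtain the rate $n^{-\beta/(2\beta+p)}$ on the whole time interval when $\int f(s,z_0)^{-\beta/(\beta+p)}ds<\infty$. If the rescaled Taylor remainder converges, we also obtain the limit process and the asymptotic mean squared error. If the integral diverges, no estimator attains this rate uniformly.

*Keywords and phrases:* censoring; counting process; cumulative hazard function; degenerate design; martingale; minimax linear weights; truncation.

## 1 Introduction and Summary

Suppose that an individual who is at risk at time $s$ with covariate value $z$ fails at rate $\alpha(s,z)$, and that no functional form is assumed for $\alpha$. We fix $z_0$ and consider estimation of

$$A(t)=\int_0^t\alpha(s,z_0)\,ds,\qquad S(t)=e^{-A(t)},\qquad 0\le t\le1. \tag{1.1}$$

Beran (1981) estimated these functions by local averaging. Weak convergence for estimators of his type is due to Dabrowska (1987) and McKeague and Utikal (1990). Li and Doss (1993) replaced the average by a local linear fit. Their Theorem 1 gives a Gaussian martingale limit under six conditions on the random weights. Their Theorems 3 and 4 verify these conditions for nearest neighbor and kernel weights, under the assumptions listed in the abstract.

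Several of those assumptions have since been relaxed. Nielsen and Linton (1995) and Nielsen (1998) treat kernel and local linear hazard estimators with time-dependent covariates. For smoothing at the optimal rate, see Li (1997) and Van Keilegom and Veraverbeke (1997). Volgushev and Dette (2013) give sufficient conditions for convergence of Beran's estimator on the maximal time interval, and Musta and Patilea (2026) construct bands that are valid over all sample sizes. These limit theorems assume a regular design near $z_0$. Chen (2019) allows covariates in a metric space and proves error bounds for local averages when the at-risk probability is bounded below.

Life history data need not have a regular design. Under delayed entry the risk set starts empty. Time-dependent covariates can move away from $z_0$ or collect near a set of lower dimension, and the geometry can change with time. Our aim is a weak convergence theorem that assumes nothing about this geometry.

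The estimator can be described as follows. At each time we weight the subjects at risk so as to minimize the worst-case bias plus $\lambda/2$ times a variance term. The same $\lambda$ is used at all times, and it is determined from the data by one equation. When there are enough well-placed subjects, the result is a weighted local polynomial fit, as in Li and Doss. For independent subjects and a bounded hazard we prove the following.

1. One deterministic Lindeberg condition gives asymptotic linearity and a Gaussian approximation for the stochastic term, uniformly on $[0,1]$. It is necessary for this pair of conclusions if the hazard is bounded away from zero (Theorem 1).
2. Over a Taylor class of hazards, every moment of the uniform error is bounded in terms of a modulus of continuity, for every design and sample size. There is a matching two-point lower bound. For single-event data this determines the minimax risk up to constants (Theorem 2).
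3. Under a strengthened Lindeberg condition and with correct variance weights, no estimator improves on both the limiting bias bound and the limiting variance. Our estimator attains this pair near hazards that follow Aalen's additive model and stay strictly inside the assumed bounds (Theorem 3).
4. For locally regular densities, an integral test decides whether the classical rate is attainable on all of $[0,1]$ (Theorem 4). The test can be passed when the limiting variance of Li and Doss is infinite.

The weights come from the regression literature. Their soft-threshold form is due to Sacks and Ylvisaker (1978). The role of the modulus, the bias–variance frontier, and confidence statements that allow for bias are developed for fixed designs by Donoho (1994), Low (1995), and Armstrong and Kolesár (2018). For random designs, Hirshberg and Wager (2021) treat regular functionals. Mou, Ding, Wainwright and Bartlett (2023) prove modulus lower bounds without overlap and attain them for balls in reproducing kernel Hilbert spaces. Pham et al. (2024) use minimax weights for population-averaged survival curves in discrete time.

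The step we add is a comparison of the sample and population weight problems that holds uniformly over all designs (Lemma 6.2). This uniformity lets us integrate over time, including times at which the risk set is nearly empty or its covariates are nearly collinear.

Our results concern these weights, and not kernel or nearest neighbor weights. We do not treat dependent subjects, whom the abstract Theorem 1 of Li and Doss allows. Nor do we treat estimation of $\alpha$ itself or adaptation to an unknown order of smoothness.

Section 2 defines the estimators and Section 3 states the general theorems. Section 4 specializes to designs with densities, Section 5 gives two examples, and Section 6 contains the proofs.

## 2 The Model and the Estimators

### 2.1 Counting Process Formulation

Let $(N_1,\dots,N_n)$ be a multivariate counting process on $[0,1]$ with respect to a filtration satisfying the usual conditions. Subject $i$ has a predictable at-risk indicator $Y_i$ and a predictable covariate process $Z_i$ with values in a measurable space $\mathcal Z$. We assume that the processes

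$$M_i(t)=N_i(t)-\int_0^tY_i(s)\alpha(s,Z_i(s))\,ds \tag{2.1}$$

are martingales, where $\alpha$ is measurable and $0\le\alpha\le B$. Throughout, the triples $(N_i,Y_i,Z_i)$ are independent. They need not be identically distributed, and a subject may have several events.

For lower bounds we change the hazard while keeping the mechanisms of entry, censoring and covariate evolution fixed. If $\alpha$ is bounded away from zero and $\alpha_1\ge0$ is bounded, define

$$\frac{dP_{\alpha_1}}{dP}=\prod_{i=1}^n\exp\Big\{\int_0^1\log\frac{\alpha_1}{\alpha}(s,Z_i)\,dN_i-\int_0^1Y_i\,(\alpha_1-\alpha)(s,Z_i)\,ds\Big\}. \tag{2.2}$$

Each factor is the terminal value of a local martingale dominated by a constant times an exponential of $N_i(1)$, and so has mean one. Under $P_{\alpha_1}$ the subjects are independent and the hazard is $\alpha_1$ (Brémaud 1981, Chapter VI).

### 2.2 The Estimators

Let $x:\mathcal Z\to\mathbb R^d$ be measurable, with linearly independent coordinates of which the first is $1$. Let $\omega:\mathcal Z\to[0,\infty)$ be measurable with $\omega(z_0)=0$, and let $0<m\le B/2$. Define classes of measurable functions by

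$$\mathcal G=\{g:\ |g|\le m,\ \ |g-\theta'x|\le\omega\text{ for some }\theta\in\mathbb R^d\},$$

$$\mathcal A(c)=\{\alpha:\ 0\le\alpha\le B,\ \ \alpha(s,\cdot)-B/2\in c\,\mathcal G\text{ for all }s\}.$$

The usual choice is $m=B/2$. With linear regressors and $\omega(z)=K_1\|z-z_0\|^2$, the class $\mathcal A(1)$ then contains every hazard bounded by $B$ that satisfies condition (R1) of Li and Doss. No smoothness in time is required.

Choose a measurable variance weight $q(s,z)$ with $1/Q\le q\le Q$, and a number $\kappa>0$. One may take $q\equiv1$ and $\kappa=1$. Put

$$\langle g,h\rangle_{n,s}=\sum_iY_i(s)\,q(s,Z_i(s))\,(gh)(Z_i(s)),\qquad \hat\Phi_s(g,\lambda)=\lambda g(z_0)-\tfrac12\|g\|_{n,s}^2,$$

$$\hat F_s(\lambda)=\max_{g\in\mathcal G}\hat\Phi_s(g,\lambda),\qquad \hat F(\lambda)=\int_0^1\hat F_s(\lambda)\,ds. \tag{2.3}$$

The maximization is a concave problem in $d$ variables. To see this, define

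$$g_\theta=\operatorname{sign}(\theta'x)\,(|\theta'x|-\omega)_+,\qquad \Theta=\{\theta:\ |\theta'x|\le\omega+m\text{ on }\mathcal Z\}. \tag{2.4}$$

The set $\Theta$ is compact and convex. If $g\in\mathcal G$ has coefficient $\theta$, then $\theta\in\Theta$, $|g_\theta|\le|g|$ and $g_\theta(z_0)=g(z_0)$. Also $g_\theta\in\mathcal G$ for every $\theta\in\Theta$, and $g_\theta(z)^2$ is convex in $\theta$. Thus a maximum is attained, and we always take the maximizer $\hat g_{s,\lambda}$ to have the form (2.4).

By Lemma 6.1 there is a unique $\hat\lambda>0$ with $\hat F(\hat\lambda)=\kappa$. Set

$$H_i^\lambda(s)=Y_i(s)\,q(s,Z_i(s))\,\hat g_{s,\lambda}(Z_i(s)),\qquad w_i=H_i^{\hat\lambda}/\hat\lambda,$$

and define

$$A_n(t)=\sum_i\int_0^tw_i\,dN_i+\frac B2\int_0^t\Big(1-\sum_iw_i\Big)ds,\qquad S_n=e^{-A_n}. \tag{2.5}$$

All integrals are pathwise. Writing $\bar\alpha=\alpha-B/2$, we have

$$A_n-A=X_n+\Delta_n, \tag{2.6}$$

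where the stochastic term and the drift are

$$X_n(t)=\sum_i\int_0^tw_i\,dM_i,\qquad \Delta_n(t)=\int_0^t\Big\{\sum_iw_i\,\bar\alpha(s,Z_i)-\bar\alpha(s,z_0)\Big\}ds.$$

The process $X_n$ need not be a martingale, because $\hat\lambda$ uses the whole observation period. We measure the two terms by the statistics

$$\hat v(t)=\sum_i\int_0^tw_i^2\,dN_i,\qquad \hat b(t)=\frac1{\hat\lambda}\int_0^t\Big\{\hat F_s(\hat\lambda)-\tfrac12\|\hat g_{s,\hat\lambda}\|_{n,s}^2\Big\}ds.$$

Inequality (6.3) below shows that, for every sample and every $\alpha\in\mathcal A(c)$,

$$|\Delta_n(t)|\le c\,\hat b(t)\le c\kappa/\hat\lambda. \tag{2.7}$$

### 2.3 Relation to Local Polynomial Fitting

Suppose that the maximizing $\theta$ at time $s$ is interior to $\Theta$. Setting the gradient equal to zero gives

$$\sum_iw_i(s)\,x(Z_i(s))=x(z_0). \tag{2.8}$$

The second integrand in (2.5) then vanishes. Moreover $w_i=W_i\,\theta'x(Z_i)/\hat\lambda$, where

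$$W_i=Y_i\,q(s,Z_i)\big(1-\omega(Z_i)/|\theta'x(Z_i)|\big)_+,$$

with $W_i=0$ if $\theta'x(Z_i)=0$. If the weighted design matrix is invertible, $dA_n(s)$ is therefore the fitted value at $z_0$ from the least squares regression of $dN_i(s)$ on $x(Z_i(s))$ with weights $W_i$. Definition (2.5) also applies when no such fit exists.

## 3 Weak Convergence of the Estimators

### 3.1 Notation and Assumptions

The numbers $d,B,Q,\kappa$ are fixed. Everything else may change with $n$, including the design, $\alpha$, $z_0$ and $\mathcal G$. Except in Section 4 and the proof of Theorem 4, $C$ denotes a constant that depends only on $d,B,Q,\kappa$ and, where one is present, a moment order $k$.

The design enters through the measures

$$\mu_s(dz)=\sum_iP\big(Y_i(s)=1,\ Z_i(s)\in dz\big).$$

Let $\langle g,h\rangle_s=\int gh\,q(s,\cdot)\,d\mu_s$, and define $\Phi_s$, $F_s$ and $F$ as in (2.3) with this inner product. Let $\lambda_n$ solve $F(\lambda_n)=\kappa$. Let $g_s^*$, of the form (2.4), maximize $\Phi_s(\cdot,\lambda_n)$.

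The rate of convergence is $1/\lambda_n$. It is equivalent to a modulus of continuity:

$$\frac\kappa{\lambda_n}\le\sup\Big\{\int_0^1g_s(z_0)\,ds:\ g_s\in\mathcal G,\ \int_0^1\|g_s\|_s^2\,ds\le2\kappa\Big\}\le\frac{2\kappa}{\lambda_n}. \tag{3.1}$$

The upper bound follows from the definition of $F$. The lower bound follows by taking $g_s=g_s^*$ and using (6.4). Define

$$H_i^*(s)=Y_i(s)\,q(s,Z_i(s))\,g_s^*(Z_i(s)),\qquad X_n^*(t)=\sum_i\int_0^tH_i^*\,dM_i,$$

$$v_n(t)=\int_0^t\!\!\int q^2(g_s^*)^2\alpha\,d\mu_s\,ds,\qquad b_n(t)=\int_0^t\Big\{F_s(\lambda_n)-\tfrac12\|g_s^*\|_s^2\Big\}ds.$$

Then $X_n^*$ is a sum of independent martingales with variance function $v_n$, and $v_n(1)\le2\kappa QB$.

**CONDITION L.** For every $\epsilon>0$,

$$L_n(\epsilon):=\int_0^1\!\!\int(g_s^*)^2\,1\{|g_s^*|>\epsilon\}\,d\mu_s\,ds\to0.$$

**CONDITION E.** There are functions $\tilde g_s\in\mathcal G$, jointly measurable in $(s,z)$, such that

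$$\sup_{s,z}|\tilde g_s(z)|\to0,\qquad \int_0^1\Phi_s(\tilde g_s,\lambda_n)\,ds\to\kappa.$$

Condition E implies Condition L and is needed only for exact efficiency. Both are verified in Section 4.

Let $W$ be a standard Brownian motion and let $\|\cdot\|_\infty$ be the supremum norm on $[0,1]$. For random elements of $D[0,1]$, put

$$d_{BL}(X,X')=\sup_\varphi|E\varphi(X)-E\varphi(X')|,$$

where $\varphi$ ranges over the measurable functionals that are bounded by one and 1-Lipschitz for $\|\cdot\|_\infty$.

### 3.2 Main Theorems

**Theorem 1** *Assume the model of Section 2.1.*

*(1) Under Condition L,*

$$\|\lambda_nX_n-X_n^*\|_\infty\xrightarrow{P}0, \tag{3.2}$$

$$d_{BL}(\lambda_nX_n,\ W\circ v_n)\to0, \tag{3.3}$$

$$|\hat\lambda/\lambda_n-1|+\|\lambda_n^2\hat v-v_n\|_\infty+\|\lambda_n\hat b-b_n\|_\infty\xrightarrow{P}0. \tag{3.4}$$

*In particular, if $v_n\to v$ uniformly, then $\lambda_n(A_n-A-\Delta_n)\xrightarrow{d}W\circ v$ in $D[0,1]$.*

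*(2) If $\alpha$ is bounded away from zero uniformly in $n$, then (3.2) and (3.3) together imply Condition L.*

*(3) If $\alpha\in\mathcal A(c)$ for a fixed $c$ and $\lambda_n\to\infty$, then $\lambda_n\|S_n-S+S(A_n-A)\|_\infty\xrightarrow{P}0$.*

**Corollary 1** *Fix $\eta\in(0,1)$ and $\delta>0$, and let $u_\eta$ be the $(1-\eta)$-quantile of $\|W\|_\infty$.*

*(1) If Condition L holds and $\alpha\in\mathcal A(c_n)$, then the band*

$$A_n(t)\pm\big\{c_n\hat b(t)+u_\eta\hat v(1)^{1/2}+\delta/\hat\lambda\big\},\qquad 0\le t\le1, \tag{3.5}$$

*has asymptotic coverage at least $1-\eta$. One may take $\delta=0$ if $\liminf v_n(1)>0$.*

*(2) Let $\alpha\in\mathcal A(1)$, let $\epsilon_n\downarrow0$, and build the estimator from $\epsilon_n\mathcal G$ instead of $\mathcal G$. Then Condition L holds for every sequence of designs. The band (3.5) with $c_n=1/\epsilon_n$ has asymptotic coverage at least $1-\eta$ and width $O_p(1/(\epsilon_n\lambda_n))$, where $\lambda_n$ is computed from $\mathcal G$.*

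Part (2) removes every condition on the design, at the cost of an arbitrarily slowly diverging factor in the rate. The allowance for drift may then dominate the band. The next result needs neither Condition L nor this factor.

**Theorem 2** *The following statements hold for every $n$ and every design.*

*(1) If $\alpha\in\mathcal A(c)$ and $k\ge2$, then*

$$\big(E\|A_n-A\|_\infty^k\big)^{1/k}\le C(1+c)/\lambda_n.$$

*(2) If $\alpha\in\mathcal A(1/2)$, there is an $\alpha_1\in\mathcal A(1)$ such that every estimator $T_n$ satisfies*

$$\max_{a\in\{\alpha,\alpha_1\}}P_a\Big(\Big|T_n-\int_0^1a(s,z_0)\,ds\Big|\ge\frac1{C\lambda_n}\Big)\ge\frac14.$$

*(3) Suppose that each subject leaves the risk set at its first event. Let $P$ have hazard $B/2$, compute $\lambda_n$ under $P$, and consider the laws (2.2) indexed by $\mathcal A(1)$. The minimax risk for the loss $\|\cdot\|_\infty^2$ and the maximum risk of $A_n$ both lie between $C^{-1}\lambda_n^{-2}$ and $C\lambda_n^{-2}$.*

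For the efficiency statement, assume Condition E and fix $t$. Let

$$\alpha^\pm(s,z)=\alpha(s,z)\pm\tilde g_s(z)1\{s\le t\},$$

with laws $P_\pm$ and cumulative hazards $A^\pm$ at $z_0$. We say that an estimator sequence $T_n$ has *type* $(b',v')$ if, under each of $P_+$ and $P_-$,

$$\lambda_n\{T_n-A^\pm(t)\}=G_n^\pm+R_n^\pm,\qquad G_n^\pm\xrightarrow{d}\mathcal N(0,v'),\qquad |R_n^\pm|\le b'+o_p(1).$$

**Theorem 3** *Assume Condition E and $q=1/\alpha$. Suppose that $b_n(t)\to b$ and $v_n(t)\to v>0$.*

*(1) Every estimator sequence of type $(b',v')$ satisfies $b'+\sqrt{vv'}\ge b+v$. In particular, $b'\le b$ implies $v'\ge v$.*

*(2) If $\alpha^\pm\in\mathcal A(1)$, then $A_n(t)$ has type $(b,v)$.*

The hypothesis of Part (2) holds for large $n$ if $\alpha(s,z)=\theta(s)'x(z)$ and $|\alpha-B/2|\le m-\epsilon_0$ for a fixed $\epsilon_0>0$. Theorems 1 and 2 do not require the variance weight $q$ to be correct.

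## 4 Asymptotics for Designs with Densities

### 4.1 The Limit Process

In this section the subjects are i.i.d., and their law and $q$ do not depend on $n$. The covariates may depend on time and take values in a Borel set $\mathcal Z\subset\mathbb R^p$. Fix $\beta>0$ and assume the following.

**(C1)** For some $\rho>0$, the set $\mathcal Z-z_0$ agrees in the ball of radius $\rho$ with a closed cone $\mathcal C$. We have $\mu_s(dz)=nf(s,z)\,dz$. For almost every $s$, the functions $f(s,\cdot)$ and $q(s,\cdot)$ on $\mathcal Z$ are continuous at $z_0$.

**(C2)** There are a nonempty open cone $\mathcal C'\subset\mathcal C$ and a number $c_0>0$ such that $f(s,z_0+u)\ge c_0f(s,z_0)$ for almost every $s$ and all $u\in\mathcal C'$ with $\|u\|\le\rho$.

**(C3)** For each $s$, $\alpha(s,z_0+u)$ is the sum of a polynomial in $u$ of degree less than $\beta$ and a remainder satisfying $|R(s,u)|\le K_1\|u\|^\beta$.

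These conditions allow $z_0$ to lie on an edge or at a corner. They put no lower bound on $f(s,z_0)$.

Choose $h_n$ so that

$$r_n:=(nh_n^p)^{1/2}\to\infty,\qquad \gamma_n:=r_nh_n^\beta\to\gamma\in[0,\infty).$$

Let $x(z)$ consist of the monomials in $z-z_0$ of degree less than $\beta$. Take $m=B/2$ and $\omega(z)=\|z-z_0\|^\beta/\gamma_n$.

For a polynomial $\pi$ of degree less than $\beta$, put

$$\Gamma_\pi(u)=\operatorname{sign}\pi(u)\,\big(|\pi(u)|-\|u\|^\beta\big)_+.$$

We shall show that $\pi(0)-\frac12\int_{\mathcal C}\Gamma_\pi^2$ has a unique maximizer $\pi_0$ and a finite maximum $F_0>0$. Put $K=\Gamma_{\pi_0}$. For $\beta=2$ and $\mathcal C=\mathbb R^p$, symmetry makes $\pi_0$ constant, so that $K$ is an Epanechnikov kernel. Finally, define

$$\nu=\frac\beta{\beta+p},\qquad \chi(s)=q(s,z_0)f(s,z_0),\qquad I=\int_0^1\chi(s)^{-\nu}ds,$$

and, when $I<\infty$,

$$\ell_0=\Big(\frac\kappa{F_0I}\Big)^{1/(1+\nu)},\qquad \tau(s)=\Big(\frac{\ell_0}{\chi(s)}\Big)^{1/(\beta+p)}.$$

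**Theorem 4** *Assume (C1)–(C3).*

*(1) Suppose that*

$$\int_0^1f(s,z_0)^{-\beta/(\beta+p)}\,ds<\infty. \tag{4.1}$$

*If $\gamma>0$, suppose also that $h^{-\beta}R(s,hu)\to R_0(s,u)$ as $h\downarrow0$, for all $s$ and all $u\in\mathcal C$. Then Conditions E and L hold, $\lambda_n/r_n\to\ell_0$, and*

$$r_n(A_n-A)\xrightarrow{d}U+\Delta,\qquad r_n(S_n-S)\xrightarrow{d}-S\,(U+\Delta)\qquad\text{in }D[0,1].$$

*Here $U$ is a continuous Gaussian martingale with mean zero and variance function*

$$V(t)=\int_{\mathcal C}K^2(u)\,du\int_0^t\frac{\alpha(s,z_0)}{f(s,z_0)\tau(s)^p}\,ds,$$

*and*

$$\Delta(t)=\gamma\int_0^t\tau(s)^\beta\int_{\mathcal C}K(u)R_0(s,u)\,du\,ds,$$

*with $\Delta=0$ if $\gamma=0$. Moreover, $r_n^2E\{A_n(t)-A(t)\}^2\to V(t)+\Delta(t)^2$ for every $t$.*

*(2) If (4.1) fails, then $\lambda_n/r_n\to0$. If in addition $\gamma_n\equiv\gamma>0$ and $\alpha\in\mathcal A(1/2)$, then no estimator of $A(1)$ has error $O_p(n^{-\beta/(2\beta+p)})$ uniformly over the laws (2.2) indexed by $\mathcal A(1)$.*

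### 4.2 Remarks on the Rate of Convergence

The assumptions of Theorem 4 of Li and Doss imply (C1)–(C3) and (4.1) with $\beta=2$. Their bandwidth range, $nh_n^p\to\infty$ and $nh_n^{p+4}\to0$, is the case $\gamma=0$. In that range our estimator also has a centered Gaussian martingale limit with their normalization. The case $\gamma>0$ gives the rate $n^{-\beta/(2\beta+p)}$ itself. The convergence of mean squared errors, which their Section 4.3 regards as out of reach for their estimators, comes here from the moment bound in Theorem 2.

The estimator behaves like a kernel estimator with bandwidth $h_n\tau(s)$, although it never estimates $f$. With a constant bandwidth the variance formula contains $\int\alpha(s,z_0)/f(s,z_0)\,ds$. Widening the window when the risk set is thin lowers the power of $1/f$ from $1$ to $\beta/(\beta+p)$. Part (2) shows that no procedure can lower it further.

## 5 Illustration on Two Designs

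**Delayed entry.** Let $Z$ be a fixed covariate with a positive continuous density $f_Z$ on $[0,1]^p$, and assume (C3). Suppose that the entry time is independent of the lifetime and of $Z$, with distribution function $s^a$ on $[0,1]$. Only subjects who survive until entry are sampled. Then

$$f(s,z)\ \propto\ s^af_Z(z)\exp\Big\{-\int_0^s\alpha(u,z)\,du\Big\}.$$

With $q\equiv1$, conditions (C1) and (C2) hold, and (4.1) holds exactly when $a<1+p/\beta$. The at-risk assumption of Li and Doss fails for every $a>0$. If $\alpha(\cdot,z_0)$ is bounded away from zero, their variance formula is infinite for $a\ge1$. Uniform entry is the case $a=1$, and it satisfies (4.1) for all $\beta$ and $p$.

**Nearly collinear covariates.** Take $\mathcal Z=[-1,1]^2$, $z_0=0$, $x(z)=(1,z_1,z_2)'$, $\omega(z)=\|z\|^2$, $B=4$, $m=2$ and $q=1$. Let $Y_i\equiv1$, let $n$ be a multiple of four, and put $\epsilon=n^{-1/3}$. Place $n/4$ subjects at each of the points

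$$(0,\epsilon),\qquad(0,\sqrt\epsilon),\qquad(\pm\sqrt\epsilon/2,\ \epsilon).$$

Linear extrapolation from the first two points shows that every $g\in\mathcal G$ satisfies

$$|g(0)|\le C\big\{|g(0,\epsilon)|+|g(0,\sqrt\epsilon)|+\epsilon^{3/2}\big\}\le Cn^{-1/2}(\|g\|_s+1).$$

By (3.1) and Theorem 2, $A_n$ has root mean squared error $O(n^{-1/2})$ uniformly over $\mathcal A(1)$.

Now consider a local linear fit with equal weights on a ball centered at $0$. If the ball omits $(0,\sqrt\epsilon)$, the data used have the same law under the two hazards $2\pm(z_2-\epsilon)$, whose values of $A(1)$ differ by $2\epsilon$. If the ball contains that point, it contains all four. The bias at the hazard $2+z_1^2$ is then $\epsilon/\{6(1-\sqrt\epsilon)\}$. All three hazards belong to $\mathcal A(1)$. Hence the maximum root mean squared error of this fit is at least $n^{-1/3}/6$ for every nonrandom radius.

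## 6 Proofs of the Theorems

The first lemma collects standard facts about quadratic maximization over a convex set; compare Donoho (1994). It applies to both the sample and the population problem.

**Lemma 6.1** *Let $\langle\cdot,\cdot\rangle$ be the $L_2$ inner product of a finite measure on $\mathcal Z$. Put $\Phi(g,\lambda)=\lambda g(z_0)-\frac12\|g\|^2$, and let $g_\lambda$ attain its maximum $F(\lambda)$ over $\mathcal G$. For $g\in\mathcal G$, $\lambda,\lambda'>0$ and $u\ge1$,*

$$\lambda(g-g_\lambda)(z_0)\le\langle g_\lambda,g-g_\lambda\rangle, \tag{6.1}$$

$$\tfrac12\|g-g_\lambda\|^2\le F(\lambda)-\Phi(g,\lambda), \tag{6.2}$$

$$|\lambda g(z_0)-\langle g_\lambda,g\rangle|\le F(\lambda)-\tfrac12\|g_\lambda\|^2, \tag{6.3}$$

$$\|g_\lambda\|^2\le2F(\lambda),\qquad F(\lambda)\le\lambda g_\lambda(z_0)\le2F(\lambda), \tag{6.4}$$

$$0<uF(\lambda)\le F(u\lambda)\le u^2F(\lambda), \tag{6.5}$$

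$$\|g_\lambda-g_{\lambda'}\|\le|\lambda/\lambda'-1|\,\|g_{\lambda'}\|. \tag{6.6}$$

**Proof** The class $\mathcal G$ is convex and symmetric. Differentiating along the segment from $g_\lambda$ to $g$ gives (6.1), and expanding the square gives (6.2). Applying (6.1) to $g$ and $-g$ gives (6.3). The right side of (6.3) is therefore nonnegative, which gives (6.4).

Small positive constants belong to $\mathcal G$, so $F(\lambda)>0$. The rest of (6.5) follows from

$$u\Phi(g,\lambda)\le\Phi(g,u\lambda)=u^2\Phi(g/u,\lambda).$$

Finally, let $h=g_\lambda-g_{\lambda'}$. Two applications of (6.1) give

$$\langle g_\lambda,h\rangle\le\lambda h(z_0)\le(\lambda/\lambda')\langle g_{\lambda'},h\rangle.$$

Thus $\|h\|^2\le(\lambda/\lambda'-1)\langle g_{\lambda'},h\rangle$, and (6.6) follows. ∎

The integrated functions $\hat F$ and $F$ inherit (6.5). They are therefore continuous increasing bijections of $(0,\infty)$, so $\hat\lambda$ and $\lambda_n$ are well defined.

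By (6.2), the vector $(H_i^\lambda(s))_i$ does not depend on the choice of maximizer. By Berge's maximum theorem, this vector and $\hat F_s(\lambda)$ are continuous functions of $\lambda$ and of the values $Y_iq(s,Z_i)$, $x(Z_i)$ and $\omega(Z_i)$. For fixed $\lambda$ they are consequently predictable. The measurable maximum theorem lets us choose $g_s^*$ measurably in $s$. For these two theorems see Aliprantis and Border (2006, Theorems 17.31 and 18.19).

We now compare the two problems through the gap

$$D_s=\hat F_s(\lambda_n)-\hat\Phi_s(g_s^*,\lambda_n)\ge0.$$

**Lemma 6.2**

*(1) For all $s$ and all $T>0$, $P(D_s>T)\le Ce^{-T/C}$.*

*(2) Under Condition L, $E\int_0^1D_s\,ds\to0$.*

**Proof** Fix $s$. For $\theta\in\Theta$ put

$$\psi(\theta)=\hat\Phi_s(g_s^*,\lambda_n)-\hat\Phi_s(g_\theta,\lambda_n),\qquad \bar\psi=E\psi,\qquad h_\theta=g_\theta-g_s^*.$$

Both $\psi$ and $\bar\psi$ are continuous and convex, and both vanish at the coefficient of $g_s^*$. We have $D_s=-\inf_\Theta\psi$, and (6.2) gives $\|h_\theta\|_s^2\le2\bar\psi(\theta)$.

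Write $\psi(\theta)-\bar\psi(\theta)=\sum_i(\xi_i-E\xi_i)$, where

$$\xi_i=\tfrac12Y_i(s)\,q(s,Z_i(s))\,\{g_\theta^2-(g_s^*)^2\}(Z_i(s)).$$

These variables are independent. With $C_1=QB^2$, they satisfy

$$|\xi_i-E\xi_i|\le C_1,\qquad \sum_iE\xi_i^2\le C_1\|h_\theta\|_s^2\le2C_1\bar\psi(\theta).$$

Take $y=\{\bar\psi(\theta)+T\}/4$. Since $\bar\psi(\theta)\le4y$, Bernstein's inequality gives

$$P\big(|\psi(\theta)-\bar\psi(\theta)|>y\big)\le2\exp\Big\{-\frac{y^2}{2(8C_1y+C_1y/3)}\Big\}\le2e^{-T/(68C_1)}.$$

For $0<\eta\le1/4$, let $\mathcal V$ be the nonrandom set supplied by Lemma A.1 of the Appendix. It has at most $N_\eta=(6d^{3/2}/\eta)^d$ points. Let $\Omega$ be the event that $|\psi-\bar\psi|\le(\bar\psi+T)/4$ on $\mathcal V$. Then

$$P(\Omega^c)\le2N_\eta e^{-T/(68C_1)},\qquad D_s\le2\eta T+\tfrac43\max_{\mathcal V}(-\psi)_+\quad\text{on }\Omega. \tag{6.7}$$

On $\Omega$ we have $\psi\ge-T/4$ on $\mathcal V$. With $\eta=1/4$ this gives $D_s\le5T/6$, and Part (1) follows.

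For Part (2), let $L_{n,s}(\epsilon)$ be the inner integral in Condition L. By (6.1),

$$\psi(\theta)=-\lambda_nh_\theta(z_0)+\langle g_s^*,h_\theta\rangle_{n,s}+\tfrac12\|h_\theta\|_{n,s}^2\ \ge\ \zeta(\theta),$$

where $\zeta(\theta)=\langle g_s^*,h_\theta\rangle_{n,s}-\langle g_s^*,h_\theta\rangle_s$. This is a centered sum of independent variables. Splitting according to whether $|g_s^*|\le\epsilon$ gives

$$E\zeta(\theta)^2\le\int q^2(g_s^*)^2h_\theta^2\,d\mu_s\le2Q\epsilon^2\bar\psi(\theta)+Q^2B^2L_{n,s}(\epsilon).$$

On $\Omega$, points of $\mathcal V$ with $\bar\psi>T$ have $\psi>0$, so they do not contribute to the maximum in (6.7). On $\Omega^c$ we use Part (1) and the Cauchy–Schwarz inequality. If $L_{n,s}(\epsilon)\le\epsilon$, we obtain

$$ED_s\le2\eta T+CN_\eta(T\epsilon^2+\epsilon)^{1/2}+CN_\eta^{1/2}e^{-T/(136C_1)}.$$

Let $\delta>0$. Take $\eta=T^{-2}$, with $T\ge2$ so large that the first and third terms sum to at most $\delta/2$. Then choose $\epsilon$ so that the second term is at most $\delta/2$. These choices do not depend on $n$ or $s$.

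The set of $s$ with $L_{n,s}(\epsilon)>\epsilon$ has Lebesgue measure at most $L_n(\epsilon)/\epsilon$, and $ED_s\le C$ on it. Hence

$$E\int_0^1D_s\,ds\le\delta+CL_n(\epsilon)/\epsilon.$$

Let $n\to\infty$ and then $\delta\to0$. ∎

Next we deal with the randomness of $\hat\lambda$. For a bounded process $H=(H_i)$ define the pathwise seminorm

$$\mathsf N(H)=\Big\|\sum_i\int_0^\cdot H_i\,dM_i\Big\|_\infty+\Big(\sum_i\int_0^1H_i^2\,dN_i\Big)^{1/2}.$$

We use two martingale inequalities (Lenglart, Lépingle and Pratelli 1980). If $X$ is a square integrable martingale starting at zero, $j(X)$ is its largest absolute jump, and $k\ge2$, then

$$E\|X\|_\infty^k\le C_k\{E\langle X\rangle(1)^{k/2}+Ej(X)^k\},\qquad E[X](1)^{k/2}\le C_kE\|X\|_\infty^k.$$

Bound $j(X)^k$ by the sum of the $k$th powers of all the absolute jumps. For predictable $H$ with $|H_i|\le QB$, it follows that

$$E\,\mathsf N(H)^k\le C\Big\{E\Big(\int_0^1\sum_iH_i^2\,ds\Big)^{k/2}+E\int_0^1\sum_iH_i^2\,ds\Big\}. \tag{6.8}$$

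For $a>0$ let $J_a(s)=1\{\int_0^s\hat F_u(a)\,du\le\kappa\}$. This process is predictable, and it is identically one on the event $\{\hat\lambda\ge a\}$.

**Lemma 6.3** *For $a>0$, $0<\delta\le1$ and $k\ge2$,*

$$E\,\mathsf N(J_aH^a)^k\le C,\qquad E\sup_{a\le\lambda\le(1+\delta)a}\mathsf N\big(J_a(H^\lambda-H^a)\big)^k\le C\delta^2.$$

**Proof** By (6.4), $\int_0^1J_a\|\hat g_{s,a}\|_{n,s}^2\,ds\le2\kappa$. The first claim now follows from (6.8).

For $\lambda,\lambda'\in[a,2a]$, inequality (6.6) gives $\|\hat g_{s,\lambda'}\|_{n,s}\le(\lambda'/a)\|\hat g_{s,a}\|_{n,s}$. A second application of (6.6) gives

$$\int_0^1J_a\sum_i(H_i^\lambda-H_i^{\lambda'})^2\,ds\le2Q\kappa\,(\lambda-\lambda')^2/a^2.$$

Hence, by (6.8),

$$E\,\mathsf N\big(J_a(H^\lambda-H^{\lambda'})\big)^k\le C(\lambda-\lambda')^2/a^2.$$

Divide $[a,(1+\delta)a]$ into $2^l$ equal intervals. The largest of the corresponding $2^l$ increments has $L_k$ norm at most $(C\delta^22^{-l})^{1/k}$. Summing over $l\ge0$ bounds the $L_k$ norm of the supremum over dyadic points by $C\delta^{2/k}$. By bounded convergence, $\lambda\mapsto J_aH^\lambda$ is pathwise continuous for $\mathsf N$, so the bound extends to all $\lambda$. ∎

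**Proof of Theorem 1** For Part (1) we establish three facts.

(I) The sample problem is asymptotically equivalent to the population problem.

(II) $\mathsf N(\lambda_nw-H^*)\xrightarrow{P}0$.

(III) $d_{BL}(X_n^*,W\circ v_n)\to0$ and $\|[X_n^*]-v_n\|_\infty\xrightarrow{P}0$.

We begin with a law of large numbers. Let $\varphi_n(s,z)\ge0$ be nonrandom and uniformly bounded, and put

$$\Xi_n(t)=\sum_i\int_0^tY_i\,\varphi_n(s,Z_i)\,g_s^*(Z_i)^2\,ds.$$

The part of $\Xi_n(t)$ on which $|g_s^*|>\epsilon$ has mean at most a constant times $L_n(\epsilon)$. The other part is a sum of independent nonnegative terms, each $O(\epsilon^2)$, with bounded total mean. Its variance is therefore $O(\epsilon^2)$, uniformly in $t$ and $n$. It follows that $\sup_tE|\Xi_n(t)-E\Xi_n(t)|\to0$.

Both $\Xi_n$ and $E\Xi_n$ are nondecreasing, and $E\Xi_n$ is continuous and uniformly bounded. Bracketing between finitely many of its quantiles gives

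$$\|\Xi_n-E\Xi_n\|_\infty\xrightarrow{P}0. \tag{6.9}$$

To prove (I), write

$$\hat F_s(\lambda_n)-F_s(\lambda_n)=D_s-\tfrac12\big(\|g_s^*\|_{n,s}^2-\|g_s^*\|_s^2\big).$$

By Lemma 6.2 and (6.9), the integral of the left side over $[0,t]$ tends to zero in probability, uniformly in $t$. In particular $\hat F(\lambda_n)\xrightarrow{P}\kappa$, and (6.5) gives $\hat\lambda/\lambda_n\xrightarrow{P}1$. Since each $\hat F_s$ is increasing,

$$\int_0^1|\hat F_s(\hat\lambda)-\hat F_s(\lambda_n)|\,ds=|\kappa-\hat F(\lambda_n)|\xrightarrow{P}0.$$

Applying (6.2) to the sample problem gives

$$E\int_0^1\|\hat g_{s,\lambda_n}-g_s^*\|_{n,s}^2\,ds\le2E\int_0^1D_s\,ds\to0. \tag{6.10}$$

Together with (6.6) and (6.4), this yields

$$\int_0^1\|\hat g_{s,\hat\lambda}-g_s^*\|_{n,s}^2\,ds\xrightarrow{P}0. \tag{6.11}$$

These statements and (6.9) show that $\|\hat\lambda\hat b-b_n\|_\infty\xrightarrow{P}0$. This proves the assertions about $\hat\lambda$ and $\hat b$ in (3.4).

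For (II), relations (6.8) and (6.10) give $\mathsf N(H^{\lambda_n}-H^*)\xrightarrow{P}0$. Fix $\delta\in(0,1]$ and put $a=\lambda_n(1+\delta)^{-1/2}$. With probability tending to one, $\hat\lambda\in[a,(1+\delta)a]$, and then $J_a\equiv1$. Lemma 6.3 gives

$$\limsup_nP\big(\mathsf N(H^{\hat\lambda}-H^{\lambda_n})>\epsilon\big)\le C\delta^2/\epsilon^2.$$

Let $\delta\to0$. Since $\lambda_nw=(\lambda_n/\hat\lambda)H^{\hat\lambda}$ and $\mathsf N(H^*)=O_p(1)$, we obtain (II).

For (III) it suffices to consider subsequences along which $v_n(1)\to\sigma^2$. If $\sigma=0$, the claim follows from (6.8) and Doob's inequality, with $E[X_n^*](1)=v_n(1)$. If $\sigma>0$, make the nonrandom time change

$$\phi_n(u)=\sup\{t\le1:\ v_n(t)\le uv_n(1)\},\qquad \tilde X_n=X_n^*\circ\phi_n,\qquad 0\le u\le1.$$

Almost surely, $X_n^*$ and $\langle X_n^*\rangle$ are constant on each of the countably many intervals on which $v_n$ is constant. Thus $\tilde X_n$ is a martingale starting at zero with the same jumps as $X_n^*$, and

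$$X_n^*(t)=\tilde X_n\big(v_n(t)/v_n(1)\big).$$

By (6.9), $\langle\tilde X_n\rangle(u)\xrightarrow{P}\sigma^2u$. The predictable variation due to jumps exceeding $\epsilon$ has mean at most $BQ^2L_n(\epsilon/Q)\to0$. These are the two hypotheses of Rebolledo's theorem (Andersen, Borgan, Gill and Keiding 1993, Theorem II.5.1). Its conclusions are

$$\tilde X_n\xrightarrow{d}\sigma W,\qquad \sup_u\big|[\tilde X_n](u)-\sigma^2u\big|\xrightarrow{P}0.$$

Since the limit is continuous, Skorohod's representation provides versions with $\|\tilde X_n-v_n(1)^{1/2}W\|_\infty\to0$ almost surely. Composition with $v_n/v_n(1)$ does not increase the supremum norm, and it turns the second process into one with the law of $W\circ v_n$. This proves (III). Facts (II) and (III) give (3.2), (3.3) and the rest of (3.4).

For Part (2), relations (3.2) and (3.3) imply $j(X_n^*)\xrightarrow{P}0$, because $j$ is Lipschitz and vanishes on continuous paths. The variable $\sum_i\int_0^1(H_i^*)^2ds$ is a sum of independent, bounded, nonnegative terms with bounded total mean. It therefore has a bounded second moment, and (6.8) gives $E[X_n^*](1)^2\le C$. If $\alpha\ge\alpha_->0$, then

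$$\alpha_-Q^{-2}L_n(Q\epsilon)\le E\sum_i\int_0^1(H_i^*)^2\,1\{|H_i^*|>\epsilon\}\,dN_i\le C\,P\big(j(X_n^*)>\epsilon\big)^{1/2}\to0.$$

Part (3) follows by Taylor expansion from Theorem 2(1), whose proof does not use Theorem 1. ∎

**Proof of Corollary 1** Along a subsequence with $v_n(1)\to\sigma^2$, Theorem 1 gives

$$\lambda_n\|X_n\|_\infty\xrightarrow{d}\sigma\|W\|_\infty,\qquad \lambda_n\{u_\eta\hat v(1)^{1/2}+\delta/\hat\lambda\}\xrightarrow{P}\sigma u_\eta+\delta.$$

Together with (2.7), this proves Part (1).

The class $\epsilon_n\mathcal G$ has the form in Section 2.2, with $\epsilon_n\omega$ and $\epsilon_nm$ in place of $\omega$ and $m$. Its members tend to zero uniformly, so Condition L holds. For large $n$ it is contained in $\mathcal G$, so its normalizing constant is at least $\lambda_n$. Part (2) now follows from Part (1), (2.7) and (3.4). ∎

**Proof of Theorem 2** By (6.4),

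$$\hat F_s(\lambda_n)\le\lambda_ng_s^*(z_0)+D_s\le2F_s(\lambda_n)+D_s. \tag{6.12}$$

Lemma 6.2(1) and Minkowski's inequality show that every moment of $\hat F(\lambda_n)$ is bounded by a constant. By (6.5),

$$\lambda_n/\hat\lambda\le\max\{1,\hat F(\lambda_n)/\kappa\},$$

so the same is true of $\lambda_n/\hat\lambda$. In view of (2.7), this gives the required bound for $\Delta_n$.

For $j\in\mathbb Z$, let $\Omega_j=\{2^j\lambda_n\le\hat\lambda<2^{j+1}\lambda_n\}$. On this event $\lambda_n\|X_n\|_\infty\le2^{-j}\xi_j$, where

$$\xi_j=\sup_{a\le\lambda\le2a}\mathsf N(J_aH^\lambda),\qquad a=2^j\lambda_n.$$

Lemma 6.3 gives $E\xi_j^{2k}\le C$. For $j<0$, Markov's inequality gives $P(\Omega_j)\le C2^{4kj}$. Hence

$$E\|\lambda_nX_n\|_\infty^k\le C\sum_j2^{-jk}P(\Omega_j)^{1/2}\le C\sum_j2^{-|j|k},$$

which proves Part (1).

For Part (2) we use Le Cam's two-point method. Take

$$\alpha_1(s,z)=\alpha(s,z)+\epsilon g_s^*(z),\qquad \epsilon=\min\Big\{\frac14,\ \Big(\frac B{32Q\kappa}\Big)^{1/2}\Big\}.$$

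Then $\alpha_1\in\mathcal A(3/4)$ and $\alpha_1\ge B/8$. By (2.2), the Kullback–Leibler divergence $E\log(dP/dP_{\alpha_1})$ equals

$$\int_0^1\!\!\int\Big(\alpha\log\frac\alpha{\alpha_1}+\alpha_1-\alpha\Big)d\mu_s\,ds\le\int_0^1\!\!\int\frac{(\alpha_1-\alpha)^2}{\alpha_1}\,d\mu_s\,ds\le\frac{16Q\kappa\epsilon^2}B\le\frac12.$$

By Pinsker's inequality, the two error probabilities of any test sum to at least $1/2$. By (6.4), the two values of $A(1)$ differ by at least $\epsilon\kappa/\lambda_n$. Applying this to the test that selects the value nearer to $T_n$ proves Part (2).

For Part (3), let $\alpha_1\in\mathcal A(1)$. If $Y_i(s)=1$, subject $i$ has had no event before $s$. Its factor in (2.2), computed over $[0,s)$, is then at least $e^{-B/2}$. Since this factor is a martingale and $(Y_i,Z_i)$ is predictable, we get $\mu_s^{\alpha_1}\ge e^{-B/2}\mu_s$.

Put $u=e^{B/2}$. The identity

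$$\lambda g(z_0)-\|g\|_s^2/(2u)=u\,\Phi_s(g/u,\lambda)$$

gives $F^{\alpha_1}\le uF$. By (6.5), $\lambda_n^{\alpha_1}\ge\lambda_n/u$. Part (1) now gives the upper bound uniformly in $\alpha_1$, and Part (2) gives the lower bound. ∎

**Proof of Theorem 3** By Condition E and (6.2),

$$\int_0^1\|\tilde g_s-g_s^*\|_s^2\,ds\to0. \tag{6.13}$$

For large $n$ we have $|g_s^*|\le2|g_s^*-\tilde g_s|$ wherever $|g_s^*|>\epsilon$. Thus Condition E implies Condition L, whatever the choice of $q$.

Since $q\alpha=1$, we have $v_n(t)=\int_0^t\|g_s^*\|_s^2\,ds$. The nonnegative differences $F_s(\lambda_n)-\Phi_s(\tilde g_s,\lambda_n)$ have integral tending to zero. Consequently

$$\lambda_n\int_0^t\tilde g_s(z_0)\,ds=\int_0^t\Big\{\Phi_s(\tilde g_s,\lambda_n)+\tfrac12\|\tilde g_s\|_s^2\Big\}ds\to b+v. \tag{6.14}$$

Put $\tilde H_i=Y_i\,q(s,Z_i)\,\tilde g_s(Z_i)$. These processes tend to zero uniformly, and $\mathsf N(\tilde H-H^*)\xrightarrow{P}0$ by (6.8) and (6.13). Expanding the logarithm in (2.2) gives

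$$\log\frac{dP_\pm}{dP}=\pm\sum_i\int_0^t\tilde H_i\,dM_i-\big(\tfrac12+o(1)\big)\sum_i\int_0^t\tilde H_i^2\,dN_i=\pm X_n^*(t)-\frac v2+o_p(1).$$

Under $P$ we have $X_n^*(t)\xrightarrow{d}\mathcal N(0,v)$. By Le Cam's first and third lemmas (van der Vaart 1998, Chapter 6), the laws $P_\pm$ are contiguous to $P$, and $X_n^*(t)\xrightarrow{d}\mathcal N(\pm v,v)$ under $P_\pm$.

Let $\Psi$ be the standard normal distribution function. Since $\log(dP_+/dP_-)=2X_n^*(t)+o_p(1)$, the Neyman–Pearson lemma shows that the smallest possible sum of error probabilities for testing $P_-$ against $P_+$ tends to $2\Psi(-\sqrt v)$.

Suppose that $T_n$ has type $(b',v')$, and consider the test that selects $P_+$ when $T_n>A(t)$. If $v'>0$, then (6.14) bounds its sum of errors by

$$2\Psi\big(-(b+v-b')/\sqrt{v'}\big)+o(1).$$

Comparison gives $b+v-b'\le\sqrt{vv'}$. If $v'=0$ and $b'<b+v$, both errors tend to zero, which is impossible. This proves Part (1).

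For Part (2), apply (2.6) with $\alpha^\pm$ in place of $\alpha$. The normalized stochastic term is

$$G_n^\pm=\lambda_nX_n(t)\mp\frac{\lambda_n}{\hat\lambda}\int_0^t\langle\hat g_{s,\hat\lambda},\tilde g_s\rangle_{n,s}\,ds.$$

By (3.2), (6.9), (6.11) and (6.13), this equals $X_n^*(t)\mp v+o_p(1)$ under $P$. By (2.7), the normalized drift is at most $\lambda_n\hat b(t)=b+o_p(1)$ in absolute value. Contiguity carries both statements over to $P_\pm$, under which $X_n^*(t)\mp v\xrightarrow{d}\mathcal N(0,v)$. ∎

**Proof of Theorem 4** Constants in this proof may depend on the fixed quantities of Section 4, but not on $n$ or $s$. Since $\gamma_n$ is bounded, we have $h_n\to0$, and $\alpha\in\mathcal A(c)$ for a fixed $c$.

*Step 1: the limit problem.* For $\pi$ in a bounded set, the functions $\Gamma_\pi$ are uniformly bounded and vanish outside a fixed ball. For $\rho'>0$ put

$$J(\pi)=\int_{\mathcal C'\cap\{\|u\|\le\rho'\}}\Gamma_\pi^2(u)\,du.$$

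If $\pi\ne0$, its lowest nonzero homogeneous part is nonzero somewhere in the open cone $\mathcal C'$. Its degree is less than $\beta$, so $|\pi(u)|>\|u\|^\beta$ on an open subset of $\mathcal C'$ near zero. Thus $J(\pi)>0$. Also $J$ is continuous, and $J(a\pi)\ge a^2J(\pi)$ for $a\ge1$. It follows that $J$ grows at least quadratically at infinity and that

$$\inf_{\pi(0)=1}J(\pi)>0. \tag{6.15}$$

The maximum $F_0$ is therefore attained. It is positive, as one sees from small positive constants $\pi$.

Suppose that $\pi_1$ and $\pi_2$ are maximizers. Since

$$|\Gamma_{(\pi_1+\pi_2)/2}|\le|\Gamma_{\pi_1}+\Gamma_{\pi_2}|/2,$$

the parallelogram law forces $\Gamma_{\pi_1}=\Gamma_{\pi_2}$ almost everywhere on $\mathcal C$. The two polynomials agree where this function is nonzero. That set has positive measure, so $\pi_1=\pi_2$.

Now let $\ell,\chi>0$ and consider

$$\ell\pi(0)-\frac\chi2\int_{\mathcal C}\Gamma_\pi^2. \tag{6.16}$$

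Substitute $\pi(u)=\tau^\beta\tilde\pi(u/\tau)$ with $\tau^{\beta+p}=\ell/\chi$. This shows that (6.16) has maximum $F_0\ell^{1+\nu}\chi^{-\nu}$ and unique maximizer $\tau^\beta\pi_0(\cdot/\tau)$. At that maximizer $\Gamma_\pi=\tau^\beta K(\cdot/\tau)$.

*Step 2: convergence at a fixed time.* Write

$$z=z_0+h_nu,\qquad \theta'x(z)=\pi(u)/r_n,\qquad \lambda=\ell r_n,\qquad u_i=(Z_i(s)-z_0)/h_n.$$

Then $g_\theta(z)=\Gamma_\pi(u)/r_n$. Taking $qf=0$ outside $\mathcal Z$, we have

$$\Phi_s(g_\theta,\lambda)=\ell\pi(0)-\frac12\int\Gamma_\pi^2(u)\,(qf)(s,z_0+h_nu)\,du,$$

$$\hat\Phi_s(g_\theta,\lambda)=\ell\pi(0)-\frac1{2r_n^2}\sum_iY_i(s)\,q(s,Z_i(s))\,\Gamma_\pi^2(u_i).$$

The constraint $\theta\in\Theta$ holds whenever $|\Gamma_\pi|\le mr_n$, and so it eventually holds on any bounded set of polynomials.

For almost every $s$, the first expression converges to (6.16) with $\chi=\chi(s)$. For fixed $s$ and $\pi$, the second has the first as its mean and has variance $O(r_n^{-2})$. Both are concave in $\pi$. Pointwise convergence in probability of concave functions on $\mathbb R^d$ implies uniform convergence in probability on compact sets (Andersen and Gill 1982, Theorem II.1).

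When $\chi(s)>0$, the limit has a unique maximizer. Uniform convergence on a small ball around it, together with concavity, puts every constrained maximizer in that ball with probability tending to one. Thus the maxima and maximizers of both problems converge to those of (6.16). The same argument applies when $\ell$ is replaced by a sequence converging to it in probability. When $\chi(s)=0$, we have $F_s(\ell r_n)\to\infty$.

If (4.1) fails, Fatou's lemma gives $F(\ell r_n)\to\infty$ for every $\ell>0$. Hence $\lambda_n/r_n\to0$. If $\gamma_n\equiv\gamma>0$, then $r_n$ is a constant multiple of $n^{\beta/(2\beta+p)}$, and Part (2) follows from Theorem 2(2). From now on we assume (4.1).

*Step 3: integration over time.* Let $\pi$ be feasible, with $y=\pi(0)>0$. Then $y\le mr_n$, so $h_ny^{1/\beta}\le(m\gamma_n)^{1/\beta}$ is bounded. Rescaling by $y^{1/\beta}$ and using (6.15) gives

$$\int_{\mathcal C'\cap\{\|u\|\le\rho/h_n\}}\Gamma_\pi^2\ \ge\ y^{2+p/\beta}/C.$$

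By (C2) and the bounds on $q$,

$$F_s(\ell r_n)\le\sup_{y>0}\big\{\ell y-\chi(s)\,y^{2+p/\beta}/C\big\}\le C\ell^{1+\nu}\chi(s)^{-\nu}. \tag{6.17}$$

Dominated convergence gives $F(\ell r_n)\to F_0\ell^{1+\nu}I$ for each $\ell$. By monotonicity, $\lambda_n/r_n\to\ell_0$.

Step 2 shows that $\sup_z|g_s^*(z)|\to0$ for almost every $s$. By (6.17), for every $\epsilon>0$,

$$\int_0^1F_s(\lambda_n)\,1\{\sup_z|g_s^*(z)|>\epsilon\}\,ds\to0.$$

This remains true for some sequence $\epsilon_n\downarrow0$. Condition E therefore holds with $\tilde g_s=g_s^*\,1\{\sup_z|g_s^*(z)|\le\epsilon_n\}$, and Condition L follows.

By Step 2, the integrand of $v_n$ converges for almost every $s$ to

$$(q^2f\alpha)(s,z_0)\,\tau(s)^{2\beta+p}\int_{\mathcal C}K^2=\ell_0^2\,\frac{\alpha(s,z_0)}{f(s,z_0)\tau(s)^p}\int_{\mathcal C}K^2.$$

It is dominated by $C\chi(s)^{-\nu}$, by (6.4) and (6.17). Hence $v_n\to\ell_0^2V$ uniformly. Theorem 1 now gives $r_nX_n\xrightarrow{d}U$ and $\hat\ell:=\hat\lambda/r_n\xrightarrow{P}\ell_0$.

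*Step 4: the drift.* Fix $s$ as in Step 2, with $\chi(s)>0$. Let $\delta_n(s)$ be the integrand of $\Delta_n$, and let $\hat\pi$ be the sample maximizer at $\hat\ell$. With probability tending to one, $\hat\pi$ is interior to the constraint set. Then (2.8) removes the polynomial part of $\bar\alpha$, and

$$r_n\delta_n(s)=\frac{\gamma_n}{\hat\ell\,r_n^2}\sum_iY_i(s)\,q(s,Z_i(s))\,\Gamma_{\hat\pi}(u_i)\,h_n^{-\beta}R(s,h_nu_i).$$

The function $\Gamma_{\hat\pi}$ converges uniformly in probability to $\tau(s)^\beta K(\cdot/\tau(s))$. With probability tending to one its support lies in a fixed ball, which contains $O_p(r_n^2)$ of the at-risk points $u_i$. If $\gamma=0$, then (C3) gives $r_n\delta_n(s)\xrightarrow{P}0$.

If $\gamma>0$, we may replace $\Gamma_{\hat\pi}$ by its limit and apply Chebyshev's inequality and dominated convergence. Since $R_0(s,\cdot)$ is homogeneous of degree $\beta$,

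$$r_n\delta_n(s)\xrightarrow{P}\frac{\gamma\chi(s)}{\ell_0}\,\tau(s)^{2\beta+p}\int_{\mathcal C}KR_0(s,\cdot)=\gamma\,\tau(s)^\beta\int_{\mathcal C}KR_0(s,\cdot).$$

The event $\{\lambda_n/2\le\hat\lambda\le2\lambda_n\}$ has probability tending to one. On it, (6.3) and (6.5) give $|r_n\delta_n(s)|\le C\hat F_s(\lambda_n)$. By (6.12), (6.17) and Lemma 6.2(1), this bound has $L_2(P)$ norm at most $C\{1+\chi(s)^{-\nu}\}$. Restricted to that event, the convergence of $r_n\delta_n(s)$ therefore holds in $L_1(P)$ for almost every $s$. Dominated convergence in $s$ yields

$$\|r_n\Delta_n-\Delta\|_\infty\xrightarrow{P}0.$$

This proves the weak convergence of $A_n$. The result for $S_n$ follows from Theorem 1(3). Finally, Theorem 2(1) with $k=4$ shows that $r_n^2\|A_n-A\|_\infty^2$ is uniformly integrable, which gives the convergence of the mean squared error. ∎

## Appendix

The following is a quantitative, affine invariant form of the convexity arguments of Andersen and Gill (1982) and Hjort and Pollard (1993). The size of the net does not depend on the curvature of $\bar\psi$. This is why Lemma 6.2 needs no eigenvalue condition and loses no logarithm. Puchkin and Zhivotovskiy (2023) obtain related bounds without logarithms for exp-concave empirical risk minimization, by a different method.

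**Lemma A.1** *Let $\Theta\subset\mathbb R^d$ be compact and convex. Let $\bar\psi\ge0$ be continuous and convex on $\Theta$, with $\bar\psi(\theta^*)=0$. For $T>0$ and $0<\eta\le1/4$, there is a set $\mathcal V\subset\Theta$ of at most $(6d^{3/2}/\eta)^d$ points with the following property. If $\psi$ is convex on $\Theta$, $\psi(\theta^*)=0$, and $|\psi-\bar\psi|\le(\bar\psi+T)/4$ on $\mathcal V$, then*

$$-\inf_\Theta\psi\le2\eta T+\tfrac43\max_{\mathcal V}(-\psi)_+.$$

**Proof** Let $l$ be the dimension of $\Theta$. The case $l=0$ is trivial. The compact convex set $\mathcal K=\{\bar\psi\le T\}$ contains a neighborhood of $\theta^*$ in $\Theta$, so it also has dimension $l$. By John's (1948) theorem there are affine coordinates in which

$$\{\|\theta\|\le1\}\subset\mathcal K\subset\{\|\theta\|\le l\}.$$

Choose an $(\eta/\sqrt l)$-net within $\Theta\cap\{\|\theta\|\le2l\}$ with at most $(1+4l^{3/2}/\eta)^l$ points. Let $\mathcal V$ consist of the points $(1-\eta)u$, for $u$ in the net, and the $2l$ signed coordinate vectors $\pm e_j$. Then $\mathcal V\subset\Theta$, and $\mathcal V$ has the stated size.

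Since $\pm e_j\in\mathcal K$, we have $\psi(\pm e_j)\le3T/2$. The convex hull of these points contains the ball of radius $l^{-1/2}$, so $\psi\le3T/2$ on that ball.

Let $\theta\in\Theta$ with $\|\theta\|\le2l$. Choose a net point $u$ within $\eta/\sqrt l$ of $\theta$, and write

$$v=(1-\eta)u=(1-\eta)\theta+\eta y,\qquad y=\frac{1-\eta}\eta\,(u-\theta).$$

Then $\|y\|\le l^{-1/2}$, and convexity gives

$$(1-\eta)\psi(\theta)\ge\psi(v)-\tfrac32\eta T. \tag{A.1}$$

This proves the required bound for $\|\theta\|\le2l$.

If $\|\theta\|=2l$, then $\|v\|\ge3l/2-1/4>l$. Hence $\bar\psi(v)>T$ and $\psi(v)>T/2$, so (A.1) gives $\psi(\theta)>0$.

If $\|\theta\|>2l$, the segment from $\theta^*$ to $\theta$ crosses the sphere of radius $2l$ at a point where $\psi>0$. Since $\psi(\theta^*)=0$, convexity gives $\psi(\theta)>0$. ∎

## References

Aliprantis, C. D. and Border, K. C. (2006). *Infinite Dimensional Analysis.* Third Edition, Springer, Berlin.

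Andersen, P. K., Borgan, Ø., Gill, R. D. and Keiding, N. (1993). *Statistical Models Based on Counting Processes.* Springer, New York.

Andersen, P. K. and Gill, R. D. (1982). Cox's regression model for counting processes: A large sample study. *Ann. Statist.* **10** 1100–1120.

Armstrong, T. B. and Kolesár, M. (2018). Optimal inference in a class of regression models. *Econometrica* **86** 655–683.

Beran, R. (1981). Nonparametric regression with randomly censored survival data. Technical Report, Univ. California, Berkeley.

Brémaud, P. (1981). *Point Processes and Queues.* Springer, New York.

Chen, G. H. (2019). Nearest neighbor and kernel survival analysis: Nonasymptotic error bounds and strong consistency rates. arXiv:1905.05285.

Dabrowska, D. M. (1987). Nonparametric regression with censored survival time data. *Scand. J. Statist.* **14** 181–197.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* **22** 238–270.

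Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. *Ann. Statist.* **49** 3206–3227.

Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Statistical Research Report, Univ. Oslo.

John, F. (1948). Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant* 187–204. Interscience, New York.

Lenglart, E., Lépingle, D. and Pratelli, M. (1980). Présentation unifiée de certaines inégalités de la théorie des martingales. *Lecture Notes in Mathematics* **784** 26–48.

Li, G. (1997). Optimal rate local smoothing in a multiplicative intensity counting process model. *Math. Methods Statist.* **6** 224–244.

Li, G. and Doss, H. (1993). An approach to nonparametric regression for life history data using local linear fitting. Technical Report 93-16C. Published in *Ann. Statist.* **23** (1995) 787–823. The numbering cited here is that of the report.

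Low, M. G. (1995). Bias-variance tradeoffs in functional estimation problems. *Ann. Statist.* **23** 824–835.

McKeague, I. W. and Utikal, K. J. (1990). Inference for a nonlinear counting process regression model. *Ann. Statist.* **18** 1172–1187.

Mou, W., Ding, P., Wainwright, M. J. and Bartlett, P. L. (2023). Kernel-based off-policy estimation without overlap: Instance optimality beyond semiparametric efficiency. arXiv:2301.06240.

Musta, E. and Patilea, V. (2026). Anytime-valid inference for conditional hazard and survival functions with streaming data. arXiv:2611.22477.

Nielsen, J. P. (1998). Marker dependent kernel hazard estimation from local linear estimation. *Scand. Actuar. J.* 113–124.

Nielsen, J. P. and Linton, O. B. (1995). Kernel estimation in a nonparametric marker dependent hazard model. *Ann. Statist.* **23** 1735–1748.

Pham, K., Hirshberg, D. A., Huynh-Pham, P.-M., Santacatterina, M., Lim, S.-N. and Zabih, R. (2024). A stable and efficient covariate-balancing estimator for causal survival effects. arXiv:2310.02278.

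Puchkin, N. and Zhivotovskiy, N. (2023). Exploring local norms in exp-concave statistical learning. arXiv:2302.10726.

Sacks, J. and Ylvisaker, D. (1978). Linear estimation for approximately linear models. *Ann. Statist.* **6** 1122–1137.

van der Vaart, A. W. (1998). *Asymptotic Statistics.* Cambridge University Press, Cambridge.

Van Keilegom, I. and Veraverbeke, N. (1997). Weak convergence of the bootstrapped conditional Kaplan–Meier process and its quantile process. *Comm. Statist. Theory Methods* **26** 853–869.

Volgushev, S. and Dette, H. (2013). Nonparametric quantile regression for twice censored data. *Bernoulli* **19** 748–779.
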